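# THE HELD–KARP ASCENT METHOD AND THE FREQUENCY OF LARGE ERRORS

Claude

*Autonomous unpublished manuscript*

Let the subgradient method with a constant step be applied to a minimum of finitely many linear functions which attains its maximum. Held and Karp proved that the supremum of the values generated is within $\delta$ of the maximum, where $\delta$ is half the step size times the upper limit of the squared subgradient norms. We show that, for $\delta>0$ and $\lambda\ge1$, the long-run frequency with which two consecutive iterates both have error at least $\lambda\delta$ is at most $e^{1-\lambda}$. Over this class of functions, with the dimension unrestricted, the bound is best possible for every $\lambda\ge 1$. We also show that in dimension $d\ge2$ the upper limit of the errors is at most $(2d-1)\delta$.

## 0. Introduction

Held and Karp [3] bound the cost of a traveling-salesman tour from below by a concave piecewise linear function, which they maximize by what is now called the subgradient method. Their theorem 1 concerns a constant step $\bar t$. It states that the supremum of the values obtained falls short of the maximum by at most $\delta=\frac12\bar tL$, where $L$ is the upper limit of the squared norms of the subgradients used. The constant $\frac12$ cannot be reduced, even for the function $-|x|$. The theorem is silent, however, about all iterates except the best.

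Two kinds of information about the other iterates have since become available. The standard averaging argument bounds the long-run mean error by $\delta$, so that errors of $\lambda\delta$ or more have frequency at most $1/\lambda$. There are also bounds for a prescribed iterate. The dimension-free bound of Shamir and Zhang [9] contains the logarithm of the number of steps, and the exact analysis of Zamani and Glineur [10] shows that this is unavoidable. In dimension $d$, Beretta, Cesari, Colomboni and Paudice [1] recently obtained a bound whose limiting value is $(2d+1)\delta$. Exponential tail estimates are known for stochastic versions of the method under growth assumptions, such as sharpness [5] or strong convexity [6].

The present paper determines how often large errors can occur when nothing is assumed about growth or dimension. For $\lambda\geq1$, the better of two consecutive iterates has error at least $\lambda\delta$ with frequency at most $e^{1-\lambda}$ (section 2). The theorem of Held and Karp follows from the mere fact that this number is less than 1 for $\lambda>1$. The bound cannot be lowered for any $\lambda\ge1$, even if pairs are replaced by longer blocks (section 3). For single iterates we prove the bound $e^{1+\gamma-\lambda}$, where $\gamma$ is Euler's constant. For $\lambda\ge2$ this is within a factor 1.32 of the best possible. The examples which establish sharpness are general minima of linear functions, and we do not claim that they arise from traveling-salesman problems.

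Finally, for $d\ge2$ we reduce the bound $(2d+1)\delta$ of [1] to $(2d-1)\delta$ (section 4).

## 1. The ascent method with a constant step

This section fixes the setting, which is that of [3]. Let

$$w(\pi)=\min_k\,[c_k+\pi\cdot v_k],$$

where $k$ ranges over a finite set, and suppose that $w$ attains its maximum $w^*$. For a traveling-salesman problem on $n$ cities, $k$ ranges over the 1-trees, $c_k$ is the weight of a 1-tree, and the components of $v_k$ are its vertex degrees less 2. Each value of $w$ is then a lower bound on the cost of a tour.

Write $k(\pi)$ for an index attaining the minimum at $\pi$. Given $\pi^0$ and $\bar t>0$, the method computes

$$\pi^{m+1}=\pi^m+\bar t\,v_{k(\pi^m)}. \tag{1}$$

The *error* of $\pi^m$ is $\Delta_m=w^*-w(\pi^m)$. Let $\pi^*$ be the maximum point nearest to $\pi^0$, and put $R=\|\pi^0-\pi^*\|$, the norm being Euclidean. Throughout, $L$ is a positive number and $\delta=\frac12\bar tL$.

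Our first lemma is the usual summed form of lemma 2 of [3].

*Lemma 1:*

If $\|v_{k(\pi^l)}\|^2\le L$ for $i\le l\le j$, then for every point $z$

$$\sum_{l=i}^{j}\bigl(w(z)-w(\pi^l)-\delta\bigr)\le\frac{\|\pi^i-z\|^2-\|\pi^{j+1}-z\|^2}{2\bar t}. \tag{2}$$

*Proof:*

We have $w(z)\le w(\pi^l)+(z-\pi^l)\cdot v_{k(\pi^l)}$. Expanding the square therefore gives

$$\|\pi^{l+1}-z\|^2\le\|\pi^l-z\|^2-2\bar t\,\bigl(w(z)-w(\pi^l)\bigr)+\bar t^{\,2}L .$$

Now sum over $l$.

Following Zhang [11] and Shamir and Zhang [9], we may take for $z$ the iterate $\pi^i$ itself. This yields

$$\sum_{l=i}^{j}(\Delta_l-\Delta_i)\le(j-i+1)\,\delta. \tag{3}$$

Thus the mean error over a stretch of iterations exceeds the error at its start by at most $\delta$.

## 2. A bound on the frequency of large errors

In [9], inequality (3) is applied to the stretches which end at one given iterate. In this section we apply it to all stretches together. It is a discrete, one-sided form of the bounded lower oscillation of Coifman and Rochberg [2], and lemma 2 below is accordingly a relative of the inequality of John and Nirenberg [4]. Sharp estimates in the continuous case are given in [8]. The discrete case has an added difficulty: the term $l=i$ contributes to the right side of (3) but not to the left. Counting pairs of iterates compensates for this.

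Call a real sequence $a_0,a_1,\dots,a_r$ *admissible* if $a_0$ is a smallest term and

$$\sum_{l=i}^{j}(a_l-a_i)\le j-i+1\qquad(0\le i\le j\le r).$$

*Lemma 2:*

Let $a_0,\dots,a_r$ be admissible, and let $\lambda\ge a_0+1$. Let $B_1$ be the number of terms which are at least $\lambda$, and $B_2$ the number of indices $l<r$ for which $a_l$ and $a_{l+1}$ are both at least $\lambda$. Then

$$B_1\le(r+1)\,e^{1+\gamma+a_0-\lambda},\qquad B_2\le r\,e^{1+a_0-\lambda}.$$

*Proof:*

We treat the two bounds together. Let $H_r=1+\frac12+\dots+\frac1r$, with $H_0=0$, and put either

$$B=B_1,\quad\omega_r=\frac{e^{H_r}}{r+1},\qquad\text{or}\qquad B=B_2,\quad\omega_r=\frac r{r+1}.$$

For $r\ge1$ let $\kappa_r=re^{1/r}/(r+1)$, so that $\kappa_r\ge1$. In both cases

$$\kappa_r\,\omega_{r-1}\le\omega_r\qquad\text{and}\qquad B\le\omega_{r-1}B_1 . \tag{4}$$

Indeed, in the first case the first relation is an equality, and the second follows from $\omega_{r-1}\ge\omega_0=1$. In the second case the first relation follows from $(1-1/r)e^{1/r}\le1$. The second holds because $B_2\le B_1-1\le(1-1/r)B_1$ unless $B_1=B_2=0$. In particular, $\omega_r$ is nondecreasing in $r$.

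Put $S(x)=\sum_{l=1}^r(a_l-x)$. We prove by induction on $r$ that

$$B\le\omega_r\,S(a_0)\,e^{1+a_0-\lambda}. \tag{5}$$

For $r=0$ both sides vanish. Let $r\ge1$, and put $c=\min(\lambda-1,a_1,\dots,a_r)$, so that $c\ge a_0$. By (4), it suffices to verify that

(a) $B\le\omega_{r-1}S(c)\,e^{1+c-\lambda}$;

(b) $S(c)\,e^{c}\le\kappa_r\,S(a_0)\,e^{a_0}$.

(a) Suppose first that $c=\lambda-1$. Every term of $S(c)$ is nonnegative, and $B_1$ of them are at least 1. Hence $B_1\le S(c)$, and (a) follows from (4).

Otherwise $c=a_i<\lambda-1$ for some $i\ge1$. Consider the two shorter sequences

$$c,a_1,\dots,a_{i-1}\qquad\text{and}\qquad a_i,a_{i+1},\dots,a_r .$$

Both begin with $c$ and both are admissible, since raising $a_0$ to $c$ can only decrease the sums in which it occurs. Because $a_i<\lambda$, the count $B$ is the sum of the counts for these two sequences. Adding the two instances of (5) gives (a).

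(b) Put $s=S(a_0)/r$ and $s'=S(c)/r=s-(c-a_0)$. Admissibility gives $0\le s'\le s\le1+1/r$, and (b) is equivalent to

$$s'e^{-s'}\le\kappa_r\,se^{-s}.$$

The function $xe^{-x}$ increases on $[0,1]$ and decreases thereafter. This settles the case $s\le1$. If $s>1$, then

$$\kappa_r\,se^{-s}\ge\kappa_r(1+1/r)\,e^{-1-1/r}=e^{-1}\ge s'e^{-s'}.$$

Thus (5) holds. The lemma follows, since $S(a_0)\le r+1$ and $H_r\le\gamma+\ln(r+1)$.

To apply lemma 2 we cut the sequence of errors into admissible pieces. The number of cuts is limited by the initial distance $R$.

*Lemma 3:*

Suppose that $\|v_{k(\pi^m)}\|^2\le L$ for $0\le m<N$. Let $\lambda\ge1$ and $D=R^2/(\bar t^{\,2}L)$. Among $\pi^0,\dots,\pi^{N-1}$ there are at most

(i) $(N+1)\,e^{1+\gamma-\lambda}+D$ iterates with error at least $\lambda\delta$;

(ii) $Ne^{1-\lambda}+2D$ pairs of consecutive iterates with both errors at least $\lambda\delta$.

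*Proof:*

Put $b_m=\Delta_m/\delta\ge0$ and $D_m=\|\pi^m-\pi^*\|^2/(\bar t^{\,2}L)$. By (2),

$$\sum_{l=i}^j(b_l-1)\le D_i-D_{j+1}. \tag{6}$$

Starting with $i=0$, find the first $j$ with $i\le j<N$ for which the left side of (6) exceeds 1. Mark this $j$ and repeat with $i=j+1$, stopping when there is no such $j$. Suppose that $M$ indices are marked. Adding the corresponding inequalities (6) gives $M\le D_0=D$.

The unmarked indices form $M+1$ runs, some possibly empty, of total length $N-M$. The numbers $b_m$ of one run, with a term 0 placed in front, form an admissible sequence. For sums which begin at the added term this follows from the marking rule, and for the others from (3). Apply lemma 2 to each run and add. The marked indices account for at most $M$ further iterates and $2M$ further pairs.

For $p\ge1$ let

$$U_p(\lambda)=\limsup_{N\to\infty}\frac1N\,\#\Bigl\{0\le m<N:\ \max_{m\le l<m+p}w(\pi^l)\le w^*-\tfrac12\lambda\bar tL\Bigr\}.$$

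This is the upper frequency of blocks of $p$ consecutive iterates all of which have error at least $\lambda\delta$.

*Theorem 1:*

Let $L>0$ and $L\ge\limsup_{m\to\infty}\|v_{k(\pi^m)}\|^2$. For every $\lambda\ge1$, the sequence generated by (1) satisfies

$$U_p(\lambda)\le e^{1-\lambda}\quad(p\ge2),\qquad\qquad U_1(\lambda)\le e^{1+\gamma-\lambda}.$$

*Proof:*

For $\lambda=1$ there is nothing to prove. Otherwise choose $L'$ with $L<L'\le\lambda L$. From some index onward, $\|v_{k(\pi^m)}\|^2\le L'$. Apply lemma 3 to the iteration started at that index, with $L'$ in place of $L$ and $\lambda'=\lambda L/L'$ in place of $\lambda$. Dividing by $N$ and letting $N\to\infty$, we obtain $U_2(\lambda)\le e^{1-\lambda'}$ and $U_1(\lambda)\le e^{1+\gamma-\lambda'}$. Now let $L'$ decrease to $L$, and note that $U_p\le U_2$ for $p\ge2$.

Theorem 1 of [3] is an immediate consequence. If $\sup_m w(\pi^m)$ were less than $w^*-\frac12\bar tL$, we should have $U_2(\lambda)=1$ for some $\lambda>1$.

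As a numerical illustration, in the long run at least 99 per cent of all iterates have error below $6.19\,\delta$. The averaging argument gives $100\,\delta$ for the same proportion.

Only (2) was used in the proof. Theorem 1 therefore holds for the subgradient method applied to any concave function which attains its maximum. It also holds for maximization over a closed convex set, with each step followed by projection onto the set, since (2) then remains true for feasible $z$.

## 3. Examples which approach the bound

In this section we construct periodic sequences (1) with frequencies arbitrarily close to $e^{1-\lambda}$. It is convenient to take $\bar t=1$ and to work with the error, which is a convex function. As in the lower bound of [1], the error is accumulated in successive pairs of variables acting on different time scales. Here the trajectory must also close up, and the time spent on each scale must be controlled precisely.

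Let $f\ge0$ be a convex function on a Euclidean space, with $f(0)=0$. A *loop* of length $N$ for $f$ is a sequence $x_0,\dots,x_N$ with $x_0=x_N=0$ such that each step $g_m=x_m-x_{m+1}$ is a subgradient of $f$ at $x_m$. Fix $p\ge1$. The loop has *type* $(G,b,\alpha)$ if $\|g_m\|^2\le G$ for all $m$, and if at least $\alpha N$ indices $m$, $0\le m\le N-p$, satisfy

$$f(x_l)\ge b\qquad(m\le l<m+p).$$

The next lemma trades a little frequency for a higher level of error.

*Lemma 4:*

Let $q\ge4$ be an even integer and $\varphi=1/q$. Suppose that some function has a loop of type $(G,b,\alpha)$, where $G\ge1$. Then for every $G'>G$ and $\alpha'<(1-\varphi)\alpha$, some function has a loop of type

$$\bigl(G',\ b+\varphi(\tfrac12-\varphi),\ \alpha'\bigr).$$

*Proof:*

Let $f$ be the given function and $N$ the length of its loop. Let $K$ be a multiple of $N$ with $K\ge q$ and $1/K\le G'-G$. Introduce two real variables $u$ and $y$, write $s=y/\sqrt K$, and put

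$$h(u,y)=\varphi s+\max(0,\,|u|-s).$$

The function $h$ is convex, $h(0,0)=0$, and $h\ge\varphi s+\varphi(|u|-s)\ge0$. The vector $\bigl(\theta\sigma,\ (\varphi-\theta)/\sqrt K\bigr)$ is a subgradient of $h$, provided that $\sigma$ is the sign of $u$ (either sign if $u=0$) and

$$\theta=1\ \text{ if } s<|u|,\qquad\theta=0\ \text{ if } s>|u|,\qquad0\le\theta\le1\ \text{ if } s=|u|.$$

With $\rho=1/(qK)$, the corresponding step is

$$u\to u-\theta\sigma,\qquad s\to s+(q\theta-1)\rho .$$

Its squared length is at most $\theta^2+1/K$. We shall always take $q\theta$ to be an integer, so that $s$ remains an integer multiple of $\rho$. Note that $\frac12$ is such a multiple.

From a point with $|u|=\frac12$ and $s\le\frac12$ we can reach $|u|=s=\frac12$ as follows. Take steps with $\theta=1$, which preserve $|u|$, until $s\ge\frac12$. Then take steps with $\theta=0$, at most $q-2$ of them, until $s=\frac12$. Call this a *climb*.

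A *round* starts and ends at $|u|=s=\frac12$, and consists of:

(i) one step with $\theta=\varphi$, leading to $|u|=\frac12-\varphi$, $s=\frac12$;

(ii) $K$ steps with $\theta=0$, leading to $|u|=s=\frac12-\varphi$;

(iii) one step with $\theta=1-\varphi$, leading to $|u|=\frac12$, $s=\frac12-(K-q+2)\rho$;

(iv) a climb.

The climb in (iv) has at most $K/(q-1)+1$ steps with $\theta=1$. Hence a round has at most $K/(1-\varphi)+q+1$ steps. Throughout (ii) we have $h=\varphi s\ge\varphi(\frac12-\varphi)$.

Now form a loop for $h$. Leave the origin by a step with $\theta=\frac12$, climb, and perform $J$ rounds. Then take a step with $\theta=\frac12$, which makes $u=0$, followed by steps with $\theta=0$ until $s=0$. The number $C$ of steps outside the rounds does not depend on $J$.

The new function is $f(x)+h(u,y)$. During each part (ii), let $x$ run $K/N$ times through the given loop. At all other times let $x$ stay at the origin, where 0 is a subgradient of $f$. This defines a loop in which every step has squared length at most $G+1/K$. The proportion of indices which begin a block of $p$ values, all at least $b+\varphi(\frac12-\varphi)$, is at least

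$$\frac{JK\alpha}{J\,[K/(1-\varphi)+q+1]+C}.$$

This exceeds $\alpha'$ if first $K$ and then $J$ is taken large.

These loops depend on a careful choice among subgradients. We remove the choice by adding variables which act as a clock. The device uses the largest-coordinate function familiar from complexity lower bounds [7].

*Lemma 5:*

Let $x_0,\dots,x_N$ be a loop for $f$, with $N\ge2$ and $\|g_m\|^2\le G$ for all $m$, and let $\beta>0$. Then there are a function $w$ as in section 1, with $0<\|v_k\|^2\le G+\beta^2$ for all $k$, and a point $\pi^0$, such that the sequence (1) with $\bar t=1$ has period $N$, each $k(\pi^m)$ is uniquely determined, and $\Delta_m\ge f(x_m)$ for $0\le m<N$.

*Proof:*

Introduce variables $z=(z_0,\dots,z_{N-1})$, with mean $\bar z$. Let $w=-F$, where

$$F(x,z)=\max_{0\le k<N}\bigl[f(x_k)+g_k\cdot(x-x_k)+\beta(z_k-\bar z)\bigr]. \tag{7}$$

The $N$ gradients have the required norms, and their sum is zero. Hence $F$ is bounded below and, being piecewise linear, attains its minimum. This minimum is at most $F(0,0)\le f(0)=0$.

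Define $z^m$ by $z^m_k=\beta\,[(m-k-1)\bmod N]/N$. The unique largest coordinate of $z^m$, for $0\le m<N$, has index $m$. Moreover $f(x_k)+g_k\cdot(x_m-x_k)\le f(x_m)$, with equality for $k=m$. Thus at $\pi^m=(x_m,z^m)$ the maximum in (7) is attained only for $k=m$, and it is at least $f(x_m)$.

The step from $\pi^m$ subtracts $g_m$ from $x$. It adds $\beta/N$ to every coordinate of $z$ and subtracts $\beta$ from $z_m$. It therefore leads to $(x_{m+1},z^{m+1})$, and $\pi^N=\pi^0$.

*Theorem 2:*

Let $\bar t>0$, $\lambda\ge1$, $p\ge1$ and $\epsilon>0$. In a space of sufficiently large dimension there are a function $w$ as in section 1 and a point $\pi^0$ such that the sequence (1) is periodic, each $k(\pi^m)$ is uniquely determined, and, with $L=\limsup_{m\to\infty}\|v_{k(\pi^m)}\|^2>0$,

$$U_p(\lambda)>e^{1-\lambda}-\epsilon .$$

If $p=1$ and $\lambda\ge2$, the right side may be replaced by $\frac12e^{2-\lambda}-\epsilon$.

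*Proof:*

Replacing $w(\pi)$ by $\bar t\,w(\pi/\bar t)$ converts an example for the step 1 into one for the step $\bar t$. So take $\bar t=1$.

Let $x_0=0,x_1,\dots,x_{N-1}$ be the vertices of a regular simplex with edges of length 1, where $N>p$. Put $x_N=0$ and $g_m=x_m-x_{m+1}$. Let $f_0=0$ and $f_m=\frac12$ for $0<m<N$, and define

$$f(x)=\max\Bigl(0,\ \max_{0\le m<N}\,[f_m+g_m\cdot(x-x_m)]\Bigr).$$

For distinct vertices $x_j$ and $x_m$ we have $g_m\cdot(x_j-x_m)\le-\frac12$. Hence $f(x_m)=f_m$, and $g_m$ is a subgradient at $x_m$. We thus have a loop of type $(1,\frac12,1-p/N)$.

Choose $\lambda'>\lambda$ with $e^{1-\lambda'}>e^{1-\lambda}-\epsilon$, and let

$$\nu=\left\lceil\frac{\lambda'-1}{\varphi(1-2\varphi)}\right\rceil .$$

After $\nu$ applications of lemma 4 we have a loop of type $(G,\frac12\lambda',\alpha)$, where $G<\lambda'/\lambda$ and $\alpha$ is as close as we please to $(1-p/N)(1-\varphi)^\nu$. This product tends to $e^{1-\lambda'}$ as $N$ and $q=1/\varphi$ tend to infinity. We may therefore assume that $\alpha>e^{1-\lambda}-\epsilon$. Apply lemma 5 with $G+\beta^2\le\lambda'/\lambda$. Then $\frac12\lambda L\le\frac12\lambda'$, and so $U_p(\lambda)\ge\alpha$.

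For the last assertion start instead from the loop $0,1,0$ for $f(x)=|x|$, which has type $(1,1,\frac12)$ when $p=1$. Use $\lambda'-2$ in place of $\lambda'-1$ in the definition of $\nu$. The same argument gives $\alpha$ arbitrarily close to $\frac12e^{2-\lambda'}$, for any $\lambda'>\lambda$.

Theorems 1 and 2 show that, for all $p\ge2$ and $\lambda\ge1$, the supremum of $U_p(\lambda)$ over all functions and starting points is exactly $e^{1-\lambda}$. Since $\frac12e^{2-\lambda}>e^{1-\lambda}$, the restriction $p\ge2$ cannot be dropped.

## 4. A bound on the error of every iterate

The examples above need more variables as $\lambda$ grows. In this section we bound the error of each iterate in terms of the dimension. The use of last visits to successive levels, and the midpoint argument in (a) below, are taken from [1]. The improvement comes from placing the top level only half a unit above the preceding one, and then confining the remaining iterates to a neighborhood of a simplex.

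*Lemma 6:*

Let $d\ge2$, and let $f$ be convex on $\mathbb R^d$ with Lipschitz constant 1. For $0\le m<N$ let $x_{m+1}=x_m-g_m$, where $g_m$ is a subgradient of $f$ at $x_m$. Suppose that $f(y_0)\le0$ for some point $y_0$, and that $f(x_m)\le\frac12$ for some $m\le N$. Then $f(x_N)\le d-\frac12$.

*Proof:*

As in lemma 1, for every $z$,

$$\|x_{m+1}-z\|^2\le\|x_m-z\|^2+1-2\bigl(f(x_m)-f(z)\bigr). \tag{8}$$

Put $\ell=d-\frac32$, and suppose that $f(x_N)>\ell+1$. Let $y=x_\tau$ be the last iterate with $f\le\ell$, and put $s=\ell-f(y)\ge 0$. For $1\le j\le d-2$ let $y_j$ be the last iterate with $f\le j$. It occurs no later than $y$. Also $f(y_j)>j-1$, because one step changes $f$ by at most 1. For $0\le j\le d-2$ put

$$Z_j=y_j-y,\qquad\sigma_j=d-2-f(y_j)\ge0 .$$

We first establish that

(a) $Z_i\cdot Z_j\le\min(\sigma_i,\sigma_j)$ for $i<j$;

(b) $(x_m-y)\cdot Z_i\ge\sigma_i+\frac12\|x_m-y\|^2-s$ for all $i$ and $\tau<m\le N$.

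(a) Let $s_j=j-f(y_j)$, so that $0\le s_j<1$, and let $z=\frac12(y_i+y_j)$. Then $f(z)\le j-\frac12-\frac12s_j$. By (8), the step from $y_j$ increases the squared distance to $z$ by at most $s_j$, and no later step increases it. Hence

$$Z_i\cdot Z_j=\|y-z\|^2-\|y_j-z\|^2\le s_j .$$

Finally, $s_j\le\sigma_j$ and $s_j<1\le\sigma_i$.

(b) By (8), the step from $y$ changes the squared distance to $y_i$ by an amount not exceeding $2s-2\sigma_i$, and no later step increases it. Thus $\|x_m-y-Z_i\|^2\le\|Z_i\|^2+2s-2\sigma_i$, which is (b).

Let $Q$ be the convex hull of $y_0,\dots,y_{d-2}$, and $T$ the convex hull of $Q$ and $y$. Then $f\le\ell-\frac12$ on $Q$ and $f\le\ell$ on $T$. Let $\bar x_m$ be the point of $T$ nearest to $x_m$. We claim that, for $\tau<m\le N$, at least one of the following holds:

(i) $\bar x_m\in Q$;

(ii) $\|x_m-y\|^2\le2s$;

(iii) the affine hull of $T$ is a hyperplane, and $x_m-\bar x_m$ is normal to it.

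Suppose that (i) and (ii) fail. Take any representation $\bar x_m=y+\sum\mu_jZ_j$ with $\mu_j\ge0$ and $\sum\mu_j\le1$. Since (i) fails, $\sum\mu_j<1$. A small move from $\bar x_m$ along any $Z_i$ therefore stays in $T$, so that $(x_m-\bar x_m)\cdot Z_i\le0$. If some $\mu_i$ were zero, however, (a), (b) and the failure of (ii) would give

$$(x_m-\bar x_m)\cdot Z_i>\sigma_i-\sum_{j\ne i}\mu_j\sigma_i\ge0 .$$

Hence every expression of $\bar x_m$ as a convex combination of the $d$ points $y_0,\dots,y_{d-2},y$ uses all of them. By Carathéodory's theorem these points are affinely independent, and $\bar x_m$ lies in the relative interior of $T$. This gives (iii).

We now show by induction that, for $\tau<m\le N$, at least one of the following holds:

(A) $\operatorname{dist}(x_m,Q)\le\sqrt2$;

(B) $\|x_m-y\|^2\le2s$;

(C) $\operatorname{dist}(x_m,T)\le1$.

For $m=\tau+1$ we have (C). Let $\tau<m<N$, so that $f(x_m)>\ell$. If (A) holds for $m$, it holds for $m+1$, by (8) with $z\in Q$. If (B) holds for $m$, then (8) with $z=y$ gives $\|x_{m+1}-y\|\le1$, so (C) holds for $m+1$.

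If only (C) holds for $m$, then (i) and (ii) fail, and (iii) holds. Write $x_m-\bar x_m=hu$, where $u$ is a unit normal to the hyperplane and $0<h\le1$. Since $h\,g_m\cdot u\ge f(x_m)-f(\bar x_m)>0$, we have $0<g_m\cdot u\le1$. The components of $x_{m+1}-\bar x_m=hu-g_m$ normal and parallel to the hyperplane therefore both have length at most 1. Thus $x_{m+1}$ is within 1 of the hyperplane and within $\sqrt2$ of $T$. Alternatives (i), (ii) and (iii) for $m+1$ now give (A), (B) and (C) respectively.

For $m=N$, these three conditions bound $f(x_N)$ by

$$\ell-\tfrac12+\sqrt2,\qquad\ell-s+\sqrt{2s},\qquad\ell+1$$

respectively. None of these numbers exceeds $\ell+1$, contrary to our supposition.

*Theorem 3:*

Suppose that the vectors $v_k$ lie in a subspace $V$ of dimension $d\ge2$. If $\|v_{k(\pi^m)}\|^2\le L$ for $0\le m\le N$, then

$$w(\pi^N)\ge w^*-\bigl(d-\tfrac12\bigr)\bar tL-\frac{R^2}{2\bar t\,(N+1)}. \tag{9}$$

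Consequently,

$$\liminf_{m\to\infty}w(\pi^m)\ge w^*-\bigl(d-\tfrac12\bigr)\,\bar t\,\limsup_{m\to\infty}\|v_{k(\pi^m)}\|^2 .$$

*Proof:*

Put $E=R^2/(2\bar t(N+1))$. Let $\tilde w$ be the minimum of the linear functions with indices $k(\pi^0),\dots,k(\pi^N)$. Then $\tilde w\ge w$, with equality at $\pi^0,\dots,\pi^N$. For $x\in V$ define

$$f(x)=\frac{w^*-E-\tilde w(\pi^0+\bar t\sqrt L\,x)}{\bar tL}.$$

This function is convex with Lipschitz constant 1, and the points $x_m=(\pi^m-\pi^0)/(\bar t\sqrt L)$ follow the iteration of lemma 6. Since $w$ is constant in directions orthogonal to $V$, the point $\pi^*$ lies in $\pi^0+V$, and $f\le0$ at the corresponding point. By (2) with $z=\pi^*$, some $m\le N$ has $\Delta_m\le\delta+E$, that is, $f(x_m)\le\frac12$. Lemma 6 now gives (9).

For the second assertion, take any $L>\limsup_m\|v_{k(\pi^m)}\|^2$, apply (9) to the iteration started at a sufficiently late index, and let $N\to\infty$.

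For a traveling-salesman problem on $n\ge4$ cities we may take $d=n-2$, since every $v_k$ has first component 0 and component sum 0.

Theorem 3 of [1] is inequality (9) with $d+\frac12$ in place of $d-\frac12$. It allows projection onto a closed convex set in $\mathbb R^d$, and so does our argument, with $y_0$ feasible. Indeed, (8) and (b) then hold both before and after each projection. The induction step may therefore be applied to the unprojected point, and projection preserves each of (A), (B) and (C).

### Possible improvements

Three questions remain open.

a) For single iterates and $\lambda\ge2$, the supremum of $U_1(\lambda)$ lies between $\frac12e^{2-\lambda}$ and $e^{1+\gamma-\lambda}$. We have not determined it.

b) Theorem 1 applies to the 1-tree function of every traveling-salesman problem. A smaller bound may hold for that special class.

c) We do not claim that the coefficient $d-\frac12$ in (9) is best possible. Theorem 8 of [1] shows that, for $d\ge3$, it cannot be taken below $(d-2)/8$.

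## References

[1] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, "A minimax analysis of the last iterate of the subgradient method in finite dimension," arXiv:2607.15980 (2026).

[2] R.R. Coifman and R. Rochberg, "Another characterization of BMO," *Proceedings of the American Mathematical Society* 79 (1980) 249–254.

[3] M. Held and R.M. Karp, "The traveling-salesman problem and minimum spanning trees: Part II," *Mathematical Programming* 1 (1971) 6–25.

[4] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Communications on Pure and Applied Mathematics* 14 (1961) 415–426.

[5] K. Law, N. Walton and S. Yang, "Exponential concentration in stochastic approximation," arXiv:2208.07243 (2022).

[6] I. Merad and S. Gaïffas, "Convergence and concentration properties of constant step-size SGD through Markov chains," arXiv:2306.11497 (2023).

[7] A.S. Nemirovski and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, 1983).

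[8] A. Osękowski, "Sharp estimates for functions of bounded lower oscillation," *Bulletin of the Australian Mathematical Society*, published online 2012.

[9] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," *Proceedings of the 30th International Conference on Machine Learning* (2013) 71–79.

[10] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134 (2023).

[11] T. Zhang, "Solving large scale linear prediction problems using stochastic gradient descent algorithms," *Proceedings of the 21st International Conference on Machine Learning* (2004) 116.
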